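\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{A Tracking-Free Convergence Proof for\\ Attentional-Biased Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Qi, Xu, Yin, Jin and Yang that attentional-biased SGD (ABSGD) finds an $\epsilon$-stationary point of a KL-regularized min-max or min-min robust objective in $O(1/\epsilon^4)$ iterations. Existing arguments show that the moving-average normalizer tracks its population value and that the momentum tracks the gradient. Our proof needs neither estimate. The normalizer is a positive scalar, so an inaccurate value only rescales the expected update, and a single one-step inequality gives the theorem with the original hyperparameters. Separately, we treat two cases that the original proof leaves out: unbounded losses in the min-min problem, and weight decay.
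\end{abstract}

\section{Introduction}

Training sets for deep learning often have rare classes or wrong labels. A common remedy is to weight each example according to its current loss. The ABSGD method of \citet{qi2023} does this inside momentum SGD. An example with loss $L$ receives the weight $\exp(L/\lambda)/s$, where $s$ is a moving average of past exponentials. The main theorem of that paper states that, for either sign of $\lambda$, the method reaches an $\epsilon$-stationary point of the corresponding distributionally robust optimization (DRO) objective in $O(1/\epsilon^4)$ iterations.

The original proof treats the objective as a general composition $f(g(\w))$. It combines three recursions: a descent inequality, a bound on the error of the momentum as an estimate of the gradient, and a bound, imported from \citet{wang2017}, on the error of $s$ as an estimate of $g(\w)$. The three are summed and substituted into one another.

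Our starting point is that {\bf the normalizer does not have to be accurate}. For a vector-valued inner function, a wrong estimate can turn the update in a wrong direction. Here the inner function is a scalar, and a wrong estimate only multiplies the gradient by a positive number. Momentum SGD tolerates any such multipliers from a fixed interval. We summarize {\bf our contributions} as follows.
\begin{itemize}
\item We prove the convergence theorem for ABSGD, with its original hyperparameters, by summing one inequality (Theorem~\ref{thm:main}). Both tracking recursions disappear. The entire proof is Section~\ref{sec:proof}, and it imports no lemma.
\item The original proof uses a positive lower bound on $\exp(L/\lambda)$, which does not follow from the stated hypotheses when $\lambda<0$. We show that the rate holds without it (Theorem~\ref{thm:unbounded}).
\item The original proof omits the regularizer. We include it by adding one term to our potential function (Theorem~\ref{thm:reg}). This is the only place where the error of the normalizer is estimated.
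\end{itemize}

\section{Related Work}

\noindent{\bf Compositional Optimization}. The tracking lemma for moving averages is due to \citet{wang2017}. \citet{ghadimi2020} obtained the $O(1/\epsilon^4)$ rate for the NASA method, of which ABSGD is a simplification. Their merit function combines the objective, the momentum and the inner tracking error, and a second recursion then compares the momentum with the gradient. The recent analysis of \citet{jiang2026} also bounds both errors. These arguments cover general compositions, whereas ours relies on the inner function being scalar.

\medskip\noindent{\bf Tilted and Entropic Risks}. The closest precedent for our treatment of the normalizer is \citet{li2023}, who bound the ratio of the true normalizer to the estimated one and use it as a scale factor on the gradient. Their analysis is for a method with two independent mini-batches and no momentum. ABSGD uses one mini-batch, and its scale factors enter a momentum buffer whose parameter tends to $1$. \citet{wei2026} interpret the moving average as a mirror step on a dual variable, and prove rates for convex losses with independent samples.

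\medskip\noindent{\bf Analysis of Momentum SGD}. Evaluating the objective at an extrapolated point that follows plain SGD is a standard device \citep{ghadimi2015}. Lyapunov functions that add momentum terms to this value appear in \citet{liu2020}, \citet{mai2020} and \citet{defazio2020}, for unbiased gradients. Our potential is of this kind, with a weight chosen to absorb the unknown scale factor. Replacing a step size that depends on the current sample by one that does not is familiar from the analysis of AdaGrad \citep{ward2020}. What we add is the observation that these devices suffice for ABSGD.

\section{ABSGD as Rescaled Momentum SGD}
In this section, we recall the algorithm, explain why it is a rescaled gradient method, and state the results. Let $L(\w;\z)$ be the loss of the model $\w$ on a random sample $\z$. Fix $\lambda\neq0$, put $\tau=|\lambda|$, and define
\[
g(\w)=\E_\z\exp(L(\w;\z)/\lambda),\qquad F(\w)=\lambda\log g(\w).
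\]
When $\z$ is uniform on the training set, $F$ is the min-max objective $F^{(1)}_\tau$ of \citet{qi2023} for $\lambda=\tau$, and their min-min objective $F^{(2)}_\tau$ for $\lambda=-\tau$. As in their analysis, we take the regularizer to be zero, until Theorem~\ref{thm:reg}.

\subsection{Algorithm}
ABSGD starts from $\w_{-1}=\w_0$ and $s_0>0$. At iteration $t$ it draws a fresh mini-batch $\z_1,\dots,\z_B$, of any size, and computes
\[
\tilde g_t=\frac1B\sum_{i=1}^B e^{L(\w_t;\z_i)/\lambda},\qquad
\bh_t=\frac1B\sum_{i=1}^B e^{L(\w_t;\z_i)/\lambda}\,\nabla L(\w_t;\z_i).
\]
With an averaging parameter $\gamma\in(0,1]$, a step size $\eta>0$ and a momentum parameter $\beta$, the update is
\begin{equation}\label{eq:absgd}
s_{t+1}=(1-\gamma)s_t+\gamma\tilde g_t,\qquad
\bd_t=\frac{\bh_t}{s_{t+1}},\qquad
\w_{t+1}=\w_t-\eta\bd_t+\beta(\w_t-\w_{t-1}).
\end{equation}

\subsection{Connection with Momentum SGD}
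Let $\E_t$ denote expectation given the mini-batches before iteration $t$. Then $\E_t\tilde g_t=g(\w_t)$ and $\E_t\bh_t=\lambda\nabla g(\w_t)$, so
\begin{equation}\label{eq:scale}
\E_t\left[\frac{\bh_t}{s_t}\right]=\rho_t\nabla F(\w_t),\qquad\text{where }\rho_t=\frac{g(\w_t)}{s_t}>0.
\end{equation}
Since $s_{t+1}-s_t=O(\gamma)$, the mean of $\bd_t$ is within $O(\gamma)$ of a positive multiple of the gradient. We will use only that $\rho_t$ is bounded above and below.

\subsection{Convergence Analysis}
The following are the hypotheses of \citet[Theorem 1]{qi2023}, without their variance bounds, which we do not use.

\begin{assumption}\label{ass}
There are positive constants $L_l,\Delta,C_0,C_1$ such that:
\begin{itemize}
\item $\nabla L(\cdot\,;\z)$ is $L_l$-Lipschitz for every $\z$, and $F(\w_0)-\inf F\le\Delta$;
\item $\exp(L(\w_t;\z)/\lambda)\le C_0$ and $\|\nabla L(\w_t;\z)\|\le C_1$ for every iterate $\w_t$ and every $\z$.
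\end{itemize}
\end{assumption}
\noindent Enlarging $C_0$ if necessary, we take $s_0\le C_0$. For a number $m\in(0,s_0]$, specified in each theorem, write
\[
\kappa=C_0/m,\qquad \sigma=\kappa C_1,\qquad \Lambda=L_l+C_1^2/\tau .
\]

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds and $\exp(L(\w_t;\z)/\lambda)\ge m$ for all $t$ and $\z$. Let
\begin{equation}\label{eq:params}
\beta=1-\gamma,\qquad \gamma\le\frac{\epsilon^2}{12\sigma^2},\qquad \eta=c\gamma^2\quad\text{with}\quad c\le\frac1{6\kappa\Lambda}.
\end{equation}
Then, for either sign of $\lambda$ and every $T\ge T_\epsilon:=\max\{2,\lceil 16\kappa\Delta/(c\gamma\epsilon^2)\rceil\}$,
\begin{equation}\label{eq:goal}
\E\left[\frac1T\sum_{t=1}^T\|\nabla F(\w_t)\|^2\right]\le\epsilon^2 .
\end{equation}
For fixed $c$ and $\gamma=\Theta(\epsilon^2)$, we have $T_\epsilon=O(1/\epsilon^4)$.
\end{theorem}

\noindent{\bf Remark:} Condition~\eqref{eq:params} includes the hyperparameters of \citet{qi2023}, which are
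\[
\gamma\le\frac{\epsilon^2}{3(4G^2+5GV_g)},\qquad c=\frac{1}{2\sqrt{L_F^2+10GL_g^2}}.
\]
Here $V_g$ is their variance bound, $L_F$ is a smoothness constant of $F$, $L_g=C_0\Lambda/\tau$, and $G=\max(C_f^2,C_g^2)$, where $C_f=\tau/m$ and $C_g=C_0C_1/\tau$ are the Lipschitz constants of $\lambda\log s$ and $g$.\footnote{Their appendix takes $m=1$ and writes $C_1$ for the bound on the squared gradient norm.} Indeed, $G\ge C_fC_g=\sigma$, $\sqrt G L_g\ge\kappa\Lambda$ and $2\sqrt{10}>6$. The constant in $T_\epsilon$ has a different form from theirs: it has a factor $\kappa$ on $\Delta$, and no term for the initial tracking errors.

The lower bound $m$ is also used in the original proof, where it is what makes $C_f$ finite. That proof takes $m=1$, which is valid for nonnegative losses when $\lambda>0$. When $\lambda<0$, a lower bound amounts to a bounded loss, which is not among the stated hypotheses. The next theorem closes this gap.

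\begin{theorem}\label{thm:unbounded}
Suppose only that Assumption~\ref{ass} holds, and set $m=\frac13\min\{s_0,\ g(\w_0)e^{-1-3\Delta/\tau}\}$. Choose the parameters as in~\eqref{eq:params}, with $c$ and $\gamma/\epsilon^2$ fixed. Then, for all sufficiently small $\epsilon$, \eqref{eq:goal} holds at $T=T_\epsilon=O(1/\epsilon^4)$.
\end{theorem}

With a regularizer $r$, ABSGD uses $\bd_t=\bh_t/s_{t+1}+\nabla r(\w_t)$ and the objective is $P=F+r$. For this case we take the gradient bound to hold everywhere, as the appendix of \citet{qi2023} does throughout.

\begin{theorem}\label{thm:reg}
Let $r$ be $\mu$-smooth. Suppose Assumption~\ref{ass} holds with $P$ in place of $F$, that $\|\nabla L\|\le C_1$ everywhere, and that $\exp(L(\w_t;\z)/\lambda)\ge m$ for all $t$ and $\z$. There is an absolute constant $K$ such that, if $\beta=1-\gamma$, $\gamma\le1/(K\kappa^2)$ and $\eta=c\gamma^2$ with $c(\kappa\Lambda+\mu)\le1/6$, then
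\[
\E\left[\frac1T\sum_{t=1}^T\|\nabla P(\w_t)\|^2\right]\le K\left(\frac{\Delta/c+\sigma^2}{\gamma T}+\gamma\sigma^2\right).
\]
For a finite training set and $r(\w)=\frac\mu2\|\w\|^2$ with $\mu>0$, the lower bound holds automatically for a suitable $m$ independent of $c$ and $\gamma$.
\end{theorem}

\noindent{\bf Remark:} Taking $\gamma=\Theta(\epsilon^2)$ again gives $T=O(1/\epsilon^4)$. All three theorems allow any positive $s_0$. The original statement leaves $s_0$ unspecified, and its proof sets $s_0=0$ when bounding the initial errors. Section~\ref{sec:zero} shows that this value must be excluded.

\section{Conclusion}
We have shown that ABSGD can be analyzed as momentum SGD with a randomly rescaled gradient. Its convergence theorem then follows from one inequality, with no estimate of how well the normalizer or the momentum tracks its target.

\section{Theoretical Analysis of Theorem~\ref{thm:main}}\label{sec:proof}

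\noindent{\bf Notations.} Define the momentum $\bv_t=(\w_{t-1}-\w_t)/(c\gamma)$ and the extrapolated point $\x_t=\w_t-c\beta\bv_t$. Then $\bv_0=0$, and \eqref{eq:absgd} gives
\begin{equation}\label{eq:vx}
\bv_{t+1}=\beta\bv_t+\gamma\bd_t,\qquad \x_{t+1}=\w_t-c\bv_{t+1}=\x_t-c\gamma\bd_t .
\end{equation}
The gradient $\nabla F$ is a weighted average of loss gradients, so $\|\nabla F(\w_t)\|\le C_1$. We may therefore assume $\epsilon\le C_1$, which gives $\gamma\kappa^2\le1/12$. Since averaging preserves the interval $[m,C_0]$, we have
\begin{equation}\label{eq:range}
s_t,\ s_{t+1},\ g(\w_t)\in[m,C_0],\qquad\text{and hence}\qquad 1/\kappa\le\rho_t\le\kappa .
\end{equation}
This is our only use of the lower bound.

\begin{prop}\label{prop:dir}
We have $\|\bd_t\|\le\sigma$, $\|\bv_{t+1}\|\le\sigma$ and $\|\E_t\bd_t-\rho_t\nabla F(\w_t)\|\le\gamma\sigma\rho_t$.
\end{prop}
\begin{proof}
The first bound follows from $\|\bh_t\|\le C_1\tilde g_t$, and the second from~\eqref{eq:vx} by induction. For the third, take $\E_t$ in
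\[
\Big\|\bd_t-\frac{\bh_t}{s_t}\Big\|=\frac{\gamma|\tilde g_t-s_t|}{s_{t+1}}\cdot\frac{\|\bh_t\|}{s_t}\le\gamma\sigma\,\frac{\tilde g_t}{s_t}
\]
and use~\eqref{eq:scale}.
\end{proof}

\begin{prop}\label{prop:smooth}
On the ball of radius $c\sigma$ around $\w_t$, the function $F$ is $\frac76C_1$-Lipschitz and $\frac1{4c\kappa}$-smooth.
\end{prop}
\begin{proof}
On this ball, $\|\nabla L\|\le C_1+L_lc\sigma\le\frac76C_1$. Let $p$ be the distribution of $\z$ reweighted by $e^{L/\lambda}/g$. Differentiation gives $\nabla F=\E_p\nabla L$ and $\nabla^2F=\E_p\nabla^2L+\lambda^{-1}\mathrm{Cov}_p(\nabla L)$, with second derivatives taken almost everywhere. Hence $\|\nabla^2F\|\le(\frac76)^2\Lambda\le\frac1{4c\kappa}$.
\end{proof}

The next lemma is the main step. The weight $\kappa$ on the objective is what absorbs the unknown factor $\rho_t$.

\begin{lemma}\label{lem}
Let $\Psi_t=\frac\kappa c\big(F(\x_t)-\inf F\big)+\frac12\|\bv_t\|^2$ and $V_t=\beta\|\bv_t\|$. Then
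\[
\E_t\Psi_{t+1}\le\Psi_t-\frac\gamma4\big(\|\nabla F(\w_t)\|^2+V_t^2\big)+\frac{\gamma\epsilon^2}8 .
\]
\end{lemma}
\begin{proof}
Both $\x_t$ and $\x_{t+1}$ lie in the ball of Proposition~\ref{prop:smooth}. By~\eqref{eq:vx}, smoothness, and $(1-\beta^2)/2\ge\gamma\beta^2$,
\begin{align*}
\tfrac\kappa c\big(F(\x_{t+1})-F(\x_t)\big)&\le-\gamma\kappa\langle\nabla F(\x_t),\bd_t\rangle+\tfrac18\gamma^2\|\bd_t\|^2,\\
\tfrac12\|\bv_{t+1}\|^2-\tfrac12\|\bv_t\|^2&\le-\gamma V_t^2+\gamma\beta\langle\bv_t,\bd_t\rangle+\tfrac12\gamma^2\|\bd_t\|^2 .
\end{align*}
Put $\bu_t=\kappa\nabla F(\x_t)-\beta\bv_t$ and add the two lines:
\begin{equation}\label{eq:path}
\Psi_{t+1}-\Psi_t\le Z_t:=-\gamma\big(\langle\bu_t,\bd_t\rangle+V_t^2\big)+\gamma^2\sigma^2 .
\end{equation}
Since $\|\x_t-\w_t\|=cV_t$, smoothness also gives $\|\bu_t-\kappa\nabla F(\w_t)\|\le\frac54V_t$.

Let $A=\sqrt{\kappa\rho_t}\,\|\nabla F(\w_t)\|$ and $\delta=\gamma\kappa\sigma$. By~\eqref{eq:range}, $A$ dominates both $\|\nabla F(\w_t)\|$ and $\rho_t\|\nabla F(\w_t)\|$. Proposition~\ref{prop:dir} therefore gives $\|\E_t\bd_t\|\le A+\delta$ and $\kappa\langle\nabla F(\w_t),\E_t\bd_t\rangle\ge A^2-\delta A$. It follows that
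\begin{align*}
\langle\bu_t,\E_t\bd_t\rangle+V_t^2
&\ge A^2-\tfrac54AV_t+V_t^2-\delta\big(A+\tfrac54V_t\big)\\
&\ge\tfrac14(A^2+V_t^2)-6\delta^2,
\end{align*}
where we used $\frac54AV_t\le\frac58(A^2+V_t^2)$ and $\delta(A+\frac54V_t)\le\frac18(A^2+V_t^2)+6\delta^2$. Finally, $\gamma\kappa^2\le1/12$ gives $6\delta^2+\gamma\sigma^2\le\frac32\gamma\sigma^2\le\epsilon^2/8$. Hence
\begin{equation}\label{eq:mean}
\E_tZ_t\le-\frac\gamma4\big(\|\nabla F(\w_t)\|^2+V_t^2\big)+\frac{\gamma\epsilon^2}8,
\end{equation}
which together with~\eqref{eq:path} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take expectations in Lemma~\ref{lem} and sum over $t=0,\dots,T$. Since $\Psi_0\le\kappa\Delta/c$ and $\Psi_{T+1}\ge0$,
\[
\E\left[\frac1T\sum_{t=1}^T\|\nabla F(\w_t)\|^2\right]\le\frac{4\kappa\Delta}{c\gamma T}+\frac{T+1}{2T}\,\epsilon^2\le\frac{\epsilon^2}4+\frac{3\epsilon^2}4 .\qedhere
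\]
\end{proof}

\section{Analysis of the Cases Outside the Original Proof}
Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Convergence Analysis without a Lower Bound}
We use Hoeffding's lemma \citep{hoeffding1963}: if $X$ lies in an interval of length $l$, then $\log\E e^{\theta X}\le\theta\E X+\theta^2l^2/8$. We also use its consequence, the Azuma--Hoeffding inequality: a sum of martingale differences that lie conditionally in intervals of lengths $l_k$ is below $-a<0$ with probability at most $\exp(-2a^2/\sum_kl_k^2)$.

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
Let $N$ be the first $t$ with $s_t<2m$ or $g(\w_t)<3m$. For $t<N$ we have $s_{t+1}\ge\beta s_t\ge m$, so \eqref{eq:range} holds, and with it \eqref{eq:path} and~\eqref{eq:mean}. The event $\{t<N\}$ is determined before the $t$-th mini-batch is drawn. Summing as before, the terms with $t<N$ contribute at most $(\frac34+\frac1{2T})\epsilon^2$ to~\eqref{eq:goal}. The other terms contribute at most $C_1^2\Pr(N\le T)$. It remains to show that each of the two ways of stopping by time $T$ has probability $o(\epsilon^2)$.

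Suppose first that $N=t\le T$ and $s_t<2m$. Unrolling the moving average gives
\[
s_t=\Big(\beta^ts_0+\gamma\sum_{k<t}\beta^{t-1-k}g(\w_k)\Big)+\gamma\sum_{k<t}\beta^{t-1-k}\big(\tilde g_k-g(\w_k)\big).
\]
The bracket is at least $3m$, so the last term is below $-m$. For each fixed $t$, that term is a sum of martingale differences with $\sum_kl_k^2\le\gamma C_0^2$. By a union bound, this case has probability at most $T\exp(-2/(\gamma\kappa^2))=o(\epsilon^2)$.

Suppose next that $N\le T$ and $g(\w_N)<3m$. By the choice of $m$, $|F(\w_N)-F(\w_0)|>3\Delta+\tau$, and the change is upward because $F\ge F(\w_0)-\Delta$. Since $\|\bv_N\|\le\sigma$, Proposition~\ref{prop:smooth} gives $|F(\x_N)-F(\w_N)|\le\frac76C_1c\sigma\le\tau$. Hence
\[
\sum_{t<N}Z_t\ge\Psi_N-\Psi_0>3\kappa\Delta/c .
\]
For $t<N$, given the past, $Z_t$ lies in an interval of length $2\gamma\sigma\|\bu_t\|$, and $\|\bu_t\|^2\le3\kappa^2(\|\nabla F(\w_t)\|^2+V_t^2)$. With $\theta=1/(6\gamma\kappa^2\sigma^2)$, Hoeffding's lemma and~\eqref{eq:mean} give $\E_te^{\theta Z_t}\le e^{\theta\gamma\epsilon^2/8}$. Thus
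\[
\E\exp\Big(\theta\sum_{t<\min(N,T)}Z_t\Big)\le e^{\theta T\gamma\epsilon^2/8},\qquad\text{where}\quad \frac{T\gamma\epsilon^2}8=\frac{2\kappa\Delta}c+o(1).
\]
By Markov's inequality, this case has probability $e^{-\Omega(1/\gamma)}=o(\epsilon^2)$.
\end{proof}

\subsection{Convergence Analysis with a Regularizer}
The normalizer now sets the balance between $\nabla F$ and $\nabla r$, so its accuracy matters. Following \citet{ghadimi2020}, we put its squared error into the potential. No recursion for the error of the momentum is needed.

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Let $e_t=C_1(s_t-g(\w_t))/m$ and
\[
\Phi_t=\tfrac1c\big(P(\x_t)-\inf P\big)+\tfrac12\|\bv_t\|^2+\tfrac52e_t^2 .
\]
Write $A=\|\nabla P(\w_t)\|$, $Q=A^2+V_t^2+e_t^2$ and $\delta=\gamma\kappa\sigma$. The constants in $O(\cdot)$ are absolute. The bounds of Proposition~\ref{prop:dir} on $\bh_t/s_{t+1}$ give $\|\bd_t\|\le A+2\sigma$ and $\|\E_t\bd_t-\nabla P(\w_t)\|\le|e_t|+\delta$. Since $|g(\w_{t+1})-g(\w_t)|\le C_0|F(\w_{t+1})-F(\w_t)|/\tau$, we also have
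\[
e_{t+1}=\beta e_t+\gamma\xi_t+\gamma\zeta_t,\qquad |\zeta_t|\le\tfrac16\|\bv_{t+1}\|\le\tfrac16(V_t+\gamma\|\bd_t\|),
\]
where $\xi_t=C_1(\tilde g_t-g(\w_t))/m$ satisfies $\E_t\xi_t=0$ and $|\xi_t|\le\sigma$.

The function $P$ is $(\Lambda+\mu)$-smooth. Expand the first two terms of $\Phi_{t+1}$ as in Lemma~\ref{lem}, with weight $1$ in place of $\kappa$, and expand $e_{t+1}^2$. This gives
\[
\E_t\Phi_{t+1}-\Phi_t\le-\gamma\Big[\tfrac38(A^2+V_t^2)-\big(A+\tfrac54V_t\big)(|e_t|+\delta)+5e_t^2-V_t|e_t|\Big]+O(\gamma^2)(Q+\sigma^2).
\]
We have $A|e_t|\le\frac13A^2+\frac34e_t^2$ and $\frac94V_t|e_t|\le\frac13V_t^2+4e_t^2$. So the bracket is at least $Q/24-\delta(A+\frac54V_t)\ge Q/30-O(\delta^2)$. For $K$ large, $\delta^2\le\gamma\sigma^2$ and $\E_t\Phi_{t+1}\le\Phi_t-\gamma Q/50+O(\gamma^2\sigma^2)$. Summing, with $\Phi_0\le\Delta/c+\frac52\sigma^2$, proves the bound.

For the last claim, let $R=2\|\w_0\|+4C_1/\mu+C_1/\Lambda$. Let $m$ be the minimum of $s_0$ and of $\exp(L(\w;\z)/\lambda)$ over the training set and $\|\w\|\le R$. We show by induction that $\|\w_t\|\le R$. If this holds before time $t$, then $s_k\in[m,C_0]$ and $c\|\bv_k\|\le D:=c(\sigma+\mu R)$ for $k\le t$. Moreover,
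\[
\gamma\tilde g_k/s_{k+1}=1-\beta s_k/s_{k+1}\le2\gamma+\log(s_{k+1}/s_k).
\]
By~\eqref{eq:vx}, the numbers $y_k=\|\x_k\|-cC_1\log(s_k/m)$ therefore satisfy $y_{k+1}\le(1-c\gamma\mu)y_k+c\gamma\mu(D+2C_1/\mu)$ for $k<t$. Hence $\|\w_t\|\le y_t+c\sigma+D\le\|\w_0\|+2C_1/\mu+3c\sigma+2c\mu R\le R$.
\end{proof}

\subsection{Why the Initial Normalizer Must Be Positive}\label{sec:zero}
Take one sample with $L(w)=1+\sin w$, and let $\lambda=1$ and $w_0=s_0=0$. Fix $c$, let $\gamma\to0$, and put $\ell=\log(1/\gamma)$. Then $s_{k+1}=\Theta(1-\beta^{k+1})$, so
\[
v_t=\sum_{k<t}\beta^{t-1-k}a_k\cos w_k,\qquad a_k=\Theta\Big(\gamma+\frac1{k+1}\Big).
\]
Thus $|v_t|=O(\ell)$, and $|w_k|\le1$ for $k\le1/(\gamma\ell^2)$. For $t\ge1/\gamma$, these early indices contribute $\Omega(\beta^t\ell)$ to $v_t$, and all the others contribute $O(\log\ell)$ in absolute value.

Consequently, for $1/\gamma\le t\le(\log\ell)/(2\gamma)$, we have $v_t=\Omega(\sqrt\ell)$ and $v_{t+1}/v_t=1+O(\gamma)$. In this range the iterate crosses each period of the sine in $o(1/\gamma)$ steps of nearly equal, vanishing length. So $F'(w_t)^2=\cos^2w_t$ has average $\frac12+o(1)$ there. With $\gamma=\Theta(\epsilon^2)$ and $T=\Theta(1/\epsilon^4)$, the left side of~\eqref{eq:goal} is then $\Omega(\epsilon^2\log\log(1/\epsilon))$, and \eqref{eq:goal} fails for small $\epsilon$.

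\end{document}
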